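# Parametrization and the Sample Size Needed to Isolate Small Covariance Faults in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

After a control chart signals, one wants to name the few parameters that moved, even if the dimension $p$ exceeds both sample sizes and the in-control model is dense and unknown. We show that for covariance faults the required sample sizes depend on the algebraic form of the parametrization. Consider Gaussian samples of sizes $n_1\ge n_2\to\infty$ whose covariance matrices have spectra in a fixed positive interval. Let $f$ be analytic with nonvanishing derivative, and let $f(\Sigma_2)-f(\Sigma_1)$ have boundedly many nonzero entries, of sizes between $\varepsilon$ and $R\varepsilon$, with $\varepsilon$ small. Each rational $f$ has an explicit integer order $r$, and a linear program finds the changed entries when $n_2\varepsilon^2\min(1,n_1/p)^{r-1}\gg(\log p)^r$. Conversely, suppose $n_1\le p^{1-\eta}$ and $n_2\varepsilon^2=o(\sqrt p)$. If $r\ge2$ and $n_2\varepsilon^2(n_1/p)^{r-1}\to0$, then for a suitable constant $R$ no procedure is consistent. For the matrix logarithm, square root and inverse square root, the same failure occurs throughout that range of sample sizes. Within this family, sample sizes just above $\log p$ suffice for every $R$ exactly when $f$ is linear fractional.

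**Keywords:** Bézoutian; Fault Isolation; High-Dimensional; Matrix Function; Minimax Lower Bound; Two-Sample Problem

## 1 Introduction

Modern processes are described by many correlated measurements, and a fault can alter their dependence as well as their means. A covariance matrix of $p$ variables has $d=p(p+1)/2$ parameters. The in-control (Phase I) sample may be long, but it rarely determines all of them. The sample collected after a signal is usually short. Diagnosis therefore relies on the belief that few parameters have changed.

Classical diagnostic tools decompose Hotelling's statistic or test subsets of parameters in turn (Mason et al. 1995; Sullivan et al. 2007). Penalized methods exploit sparsity directly (Wang and Jiang 2009; Zou and Qiu 2009; Wang et al. 2014). Zou, Jiang and Tsung (2011) treated diagnosis as two-sample variable selection in a general parametric model and proved consistency for fixed $d$. Three of their remarks motivate this paper:

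- Sparsity depends on the parametrization, which they advise choosing for its physical meaning.
- Performance in their theory is governed by the effective sample size $n_1n_2/(n_1+n_2)$.
- They leave open whether consistency survives when $d$ exceeds the sample sizes.

Two high-dimensional cases are well understood. A sparse difference of covariance matrices (Cai et al. 2013) or of precision matrices (Zhao et al. 2014) can be located from samples of logarithmic size, even if the baseline is dense. Other functions of the covariance matrix are also natural. They include its logarithm (Chiu et al. 1996; Battey 2017), its powers (Dryden et al. 2009), and its inverse square root, which describes networks with conservation laws (Rayas et al. 2023). Recent work on transformed covariance and correlation matrices concerns global tests (Kuketayev 2026; Shu and Zhu 2026). It is tempting to expect that, for well-conditioned matrices, a smooth change of parameters affects only the constants in a diagnosis problem.

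We show that it changes the powers of $p$. We study Gaussian data, spectra in a fixed interval, and a bounded number of small faults in $f(\Sigma)$, with sizes between $\varepsilon$ and $R\varepsilon$. For a rational $f$ of order $r$, the effective sample size is

$$n_2\,\min(1,n_1/p)^{\,r-1}. \tag{1}$$

The upper bound behind (1) loses a power of $\log p$. The lower bound assumes $r\ge2$, $n_1\le p^{1-\eta}$ and $n_2\varepsilon^2=o(\sqrt p)$, and it holds for a constant $R$ that depends on $\eta$. The condition on $n_2$ covers every post-signal sample of size $o(\sqrt p)$, and also longer samples with weaker faults. For $\log\Sigma$ and $\Sigma^{\pm1/2}$, the lower bound holds everywhere in this range. The two known cases have $r=1$, and we prove that they and their linear fractional relatives are the only ones that escape a polynomial cost in $p$.

Several ideas come from earlier work. Kong and Valiant (2017, 2018) estimate polynomial functionals of a covariance matrix from fewer than $p$ observations. Verzelen and Gassiat (2018) use moment matching, a device developed by Lepski et al. (1999), to show that a signal-to-noise ratio cannot be estimated from $p^{1-\eta}$ observations when the design covariance is unknown. Gao and Wang (2022) quantify the cost of a dense baseline in two-sample regression. Our procedure ends with a Dantzig selector (Candès and Tao 2007), as does that of Zhao et al. (2014). Our lower bound combines the bidiagonalization of Golub and Kahan (1965), the Gaussian conditioning method of Bayati and Montanari (2011) and Bolthausen (2014), and the second-moment method (Ingster and Suslina 2003). To our knowledge, the classification of parametrizations and the law (1) are new.

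Section 2 formulates the problem and defines the order. Section 3 gives the procedure and the main theorems. Section 4 works out examples, and Section 5 lists what remains open. All proofs are in the Appendices.

## 2 Fault Diagnosis Under a General Parametrization

### 2.1 The two-sample problem

We observe $n_i$ independent vectors from $N_p(0,\Sigma_i)$, $i=1,2$, with $n_1\ge n_2$. As in Zou et al. (2011), the change point is taken as given. Fix an interval $\mathcal I=[a,b]\subset(0,\infty)$ and a function $f$ that is analytic near $\mathcal I$ and has no critical point there. The parameters are the entries of $f(\Sigma)$, where $f$ acts on the eigenvalues. The fault is

$$\Delta=f(\Sigma_2)-f(\Sigma_1).$$

Changing the sign of $f$ does not affect the problem, so we take $f'>0$.

Let $\mathcal P(s,R,\varepsilon)$ be the set of pairs $(\Sigma_1,\Sigma_2)$ with spectra in $\mathcal I$ such that $\Delta$ has at most $s$ nonzero entries, each of absolute value in $[\varepsilon,R\varepsilon]$. Nothing else is assumed about $\Sigma_1$. The *correctness* of a procedure is its smallest probability, over this class, of returning exactly the set of nonzero entries of $\Delta$. The procedure is *consistent* if its correctness tends to one as $p\to\infty$. The sample sizes and $\varepsilon$ may depend on $p$, while $s$ and $R$ are fixed.

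We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The entrywise norms are $|\cdot|_1$ and $|\cdot|_\infty$.

### 2.2 The order of a parametrization

Let $A=\sum x_\alpha\Pi_\alpha$ and $B=\sum y_\beta\Pi'_\beta$ be spectral decompositions with eigenvalues in $\mathcal I$. For a function $\phi$ on $\mathcal I^2$, put

$$\phi(A,B)[X]=\sum_{\alpha,\beta}\phi(x_\alpha,y_\beta)\,\Pi_\alpha X\Pi'_\beta .$$

For $\phi=x^iy^j$ this is $A^iXB^j$. The map is self-adjoint for the Frobenius inner product, and its eigenvalues are values of $\phi$. Products of functions correspond to compositions of maps.

Define the positive continuous function

$$K(x,y)=\frac{x-y}{f(x)-f(y)},\qquad K(x,x)=\frac1{f'(x)} .$$

Multiplying by spectral projections on both sides shows that

$$E:=\Sigma_2-\Sigma_1=K(\Sigma_2,\Sigma_1)[\Delta]. \tag{2}$$

The infinitesimal form of (2) is the Daleckii–Krein formula (Bhatia 1997, Chapter V).

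*Detecting* a fault is easy for every $f$. By (2), $\langle E,\Delta\rangle\ge(\min K)\|\Delta\|_F^2$, so some entry of $E$ has size at least $\varepsilon\min K$ when $\Delta\ne0$. Comparing the sample covariances entry by entry finds it when $n_2\varepsilon^2\gg\log p$. Isolation is different, because it requires undoing the map in (2), which depends on the unknown baseline.

Suppose $f$ is rational. Subtract $f(\infty)$ if it is finite, and write the result in lowest terms as $P/Q$. Then $\deg P\ne\deg Q$. We define the **order** of $f$ as

$$r=\deg P+\deg Q .$$

Thus $r=1$ exactly when $f$ is linear fractional, and $x^k$ has order $|k|$ for a nonzero integer $k$. The Bézoutian

$$N(x,y)=\frac{P(x)Q(y)-Q(x)P(y)}{x-y} \tag{3}$$

is a polynomial of total degree $r-1$, and $N(x,y)K(x,y)=Q(x)Q(y)$. Hence (2) gives

$$N(\Sigma_2,\Sigma_1)[E]=Q(\Sigma_2)\,\Delta\,Q(\Sigma_1). \tag{4}$$

For a small fault, the left side is close to a sum of products of $E$ with at most $r-1$ copies of $\Sigma_1$. When $n_1<p$, each estimated copy multiplies the variance by about $p/n_1$. This suggests (1). The main task is to show that no other use of the data does better.

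## 3 A Diagnosis Procedure and Its Optimality

The procedure uses polynomials $N$ and $D$ with $NK\approx D$ and $D\ge c>0$ on $\mathcal I^2$. There are two choices.

- **Exact choice**, for rational $f$. Take $N$ from (3), $D=Q(x)Q(y)$ and $c=\min D$.
- **Approximate choice**, for any $f$. Take $N=1$, $c=\frac12\min K$, and a polynomial $D$ with $|K-D|\le c/(80sR)$ on $\mathcal I^2$.

**Diagnosis procedure:**

1. Expand $V=N(\Sigma_1,\Sigma_1)[E]$ into products of covariance matrices. List these products and the powers of $\Sigma_1$ that occur in the map $\mathcal D=D(\Sigma_1,\Sigma_1)$.
2. To estimate a product of $k$ factors, split each sample into $\lceil24\log p\rceil$ equal groups and each group into $k$ equal parts, discarding leftovers. In each group, multiply sample covariance matrices computed from distinct parts. Take the entrywise median over groups. Substitution gives $\widehat V$ and $\widehat{\mathcal D}$.
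3. With $\lambda=c\varepsilon/(20\sqrt s)$, let $\widehat\Delta$ minimize $|X|_1$ subject to $|\widehat V-\widehat{\mathcal D}[X]|_\infty\le\lambda$.
4. Report the entries with $|\widehat\Delta_{ij}|>\varepsilon/2$. Report none if Step 3 is infeasible.

Step 3 is a linear program, so the procedure runs in polynomial time.

**Theorem 1.** *Assume Gaussian samples with $n_1\ge n_2\to\infty$ and an analytic $f$ without critical points on $\mathcal I$ (Assumptions 1–2 in Appendix A). Fix $s$ and $R$. There are $\varepsilon_0,\eta_0>0$, depending only on $f,\mathcal I,s,R$, such that for $\varepsilon\le\varepsilon_0$ the procedure is consistent on $\mathcal P(s,R,\varepsilon)$ in each of the following cases.*

*(i) The function $f$ is rational of order $r$, the exact choice is used, and*

$$n_2\varepsilon^2\min(1,n_1/p)^{r-1}/(\log p)^r\to\infty .$$

*(ii) The approximate choice is used, $n_1\ge p^{1-\eta_0}$, and $n_2\varepsilon^2/\log p\to\infty$.*

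The proof is in Appendix B. Part (ii) shows that, for every $f$, consistent diagnosis is possible with both sample sizes below $p$, and hence far below $d$. The next theorem is our main result. We call $f$ *transcendental* if no nonzero polynomial in two variables vanishes on its graph.

**Theorem 2.** *Under Assumptions 1–2, fix $\eta\in(0,1)$ and suppose that*

$$n_1\le p^{1-\eta},\qquad n_2\varepsilon^2=o(\sqrt p).$$

*Suppose also that one of the following holds.*

*(i) The function $f$ is rational of order $r\ge2$, and $n_2\varepsilon^2(n_1/p)^{r-1}\to0$.*

*(ii) The function $f$ is transcendental, or is $x^{1/2}$ or $x^{-1/2}$ up to sign.*

*(iii) The function $f$ is not linear fractional, and $n_2\varepsilon^2\,n_1/p\to0$.*

*Then there are $R$ and $\varepsilon_1>0$, depending only on $f,\mathcal I,\eta$, with the following property. If $\varepsilon\le\varepsilon_1$, then for every fixed $M\ge1$, every procedure has correctness at most $2^{-M}+o(1)$ on $\mathcal P(4M,R,\varepsilon)$.*

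The proof is in Appendices C and D. We first construct two faults of different sizes for which every low-degree product that the data could reveal has the same value. We then hide the difference between their baselines in random directions and show that the two data distributions merge in total variation.

The bound applies to all procedures, whatever their computing cost. It holds even if they are told which $2M$ variables are involved. Theorem 1(ii) shows that $R$ must be allowed to grow as $\eta$ decreases. Together, Theorems 1(i) and 2(i) establish (1) up to a logarithmic factor in the stated range.

**Corollary 1.** *Under Assumptions 1–2, let $n_1=n_2=n$. If $f$ is linear fractional, then for all $s,R$ and every sufficiently small fixed $\varepsilon$, consistent diagnosis on $\mathcal P(s,R,\varepsilon)$ is possible whenever $n/\log p\to\infty$. For any other $f$ there is an $R$ such that, for every sufficiently small fixed $\varepsilon$, no procedure is consistent on $\mathcal P(4,R,\varepsilon)$ when $n=o(\sqrt p)$.*

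This follows from Theorem 1(i) with $r=1$ and Theorem 2(iii) with $\eta=1/2$.

## 4 Examples

### 4.1 The Phase I sample needed for a short post-signal sample

Let $n_2=p^\gamma$ with $0<\gamma<1/2$, and let $n_1=p^\alpha$ with $\alpha\ge\gamma$. Call $\alpha$ *sufficient* if, for all $s$ and $R$, consistent diagnosis is possible for every sufficiently small fixed $\varepsilon$. Table 1 gives the infimum of the sufficient exponents. Every entry follows from Theorems 1 and 2.

Table 1: Critical exponent of the Phase I sample size when $n_2=p^\gamma$.

| Parametrization | Order | Critical $\alpha$ |
|---|---|---|
| $\Sigma$, $\Sigma^{-1}$, $(\Sigma+I)^{-1}$ | 1 | $\gamma$ |
| $\Sigma^{2}$, $\Sigma^{-2}$ | 2 | $1-\gamma$ |
| $\Sigma-\Sigma^{-1}$ | 3 | $1-\gamma/2$ |
| $\Sigma^{k}$, $\Sigma^{-k}$ (integer $k\ge2$) | $k$ | $1-\gamma/(k-1)$ |
| $\Sigma^{1/2}$, $\Sigma^{-1/2}$, $\log\Sigma$ | not rational | $1$ |

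In fixed dimension, enlarging $n_1$ beyond $n_2$ can at most double the effective sample size. Here, for $r\ge2$ and $n_1<p$, doubling $n_1$ multiplies (1) by $2^{r-1}$, whereas doubling $n_2$ only doubles it.

### 4.2 Diagnosis in networks with conservation laws

Suppose the node potentials $X$ satisfy $HX=Z$. Here $H$ is a symmetric positive definite network matrix and $Z$ is a standard Gaussian vector of injections. Then $H=\Sigma^{-1/2}$, and a local network fault is a sparse change in $H$. In a Gaussian graphical model, by contrast, the network matrix is $\Sigma^{-1}$.

Take small fixed faults and an arbitrary well-conditioned baseline. In the graphical model, samples just above $\log p$ locate the changed links. In the conservation model with $n_2=o(\sqrt p)$, no Phase I exponent below one works for every $R$. The hard baselines are dense, so this statement does not cover networks known to be sparse.

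### 4.3 Diagnosis in the log-covariance model

The logarithm is transcendental. Take $n_1=n_2=p^{0.99}$ and $\varepsilon=p^{-0.25}$, so that $n_2\varepsilon^2=p^{0.49}$. This is far more than is needed to detect the fault, or to isolate a fault of the same size in $\Sigma$. Yet by Theorem 2(ii) there is a constant $R$ for which no procedure can reliably identify the changed entries of $\log\Sigma$, even when they lie in a known $2\times2$ block.

## 5 Concluding Remarks

For small sparse faults in an analytic function of a well-conditioned Gaussian covariance matrix, the choice of parametrization determines how much of the baseline must be learned. Linear fractional functions need only the entries of the covariance matrix. Every other function can require a sample size polynomial in $p$. For rational functions, the order gives the tradeoff between the two samples in the range of Theorem 2.

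Several questions remain open. The lower bound requires $n_2\varepsilon^2=o(\sqrt p)$. Beyond that point, products with two factors of $E$ can become estimable, and the answer may change. For algebraic functions that are neither rational nor $x^{\pm1/2}$, we have only Theorems 1(ii) and 2(iii). We have not determined the logarithmic factors, the best dependence of $R$ on $\eta$, or the behavior of large faults. Parametrizations that are not matrix functions, such as Cholesky factors, are outside our scope.

## Appendices

The letter $C$ without a subscript denotes a constant that does not depend on $p$, the sample sizes or $\varepsilon$. We write $g=f^{-1}$.

### Appendix A: Assumptions

**Assumption 1:** The function $f$ is real analytic on an open interval containing $\mathcal I=[a,b]$, where $0<a<b$, and $f'$ has no zero in $\mathcal I$.

**Assumption 2:** The two samples are independent, with $n_i$ independent $N_p(0,\Sigma_i)$ observations. Also $n_1\ge n_2$, and $n_2\to\infty$ as $p\to\infty$.

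Unknown means can be removed by differencing disjoint pairs of observations, which changes only constants.

### Appendix B: Proof of Theorem 1

**Lemma 1.** *Let $W$ be a product of $k$ factors, all equal to $\Sigma_1$ except for at most one $\Sigma_2$. Put $n=n_2$ if $\Sigma_2$ occurs and $n=n_1$ otherwise. If $n_2/\log p\to\infty$, then with probability at least $1-1/p$ the estimator in Step 2 satisfies*

$$|\widehat W-W|_\infty^2\le C\,\frac{\log p}{n}\Big(1+\frac{p\log p}{n_1}\Big)^{k-1}.$$

*Proof.* Let $S$ be the uncentered sample covariance matrix of $m$ Gaussian observations whose covariance has norm at most $b$. For fixed vectors $x,y$,

$$\operatorname{Var}(x^TSy)\le2b^2\|x\|^2\|y\|^2/m,\qquad \mathbb E\|Sy\|^2\le b^2(1+2p/m)\|y\|^2 .$$

A product of independent such matrices, based on $m_1,\dots,m_k$ observations, is unbiased for $W$. By the Efron–Stein inequality, each of its entries has variance at most

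$$C\sum_{l=1}^k m_l^{-1}\prod_{l'\ne l}(1+p/m_{l'}).$$

The largest term is the one with the smallest $m_l$. Parts of sample $i$ have size of order $n_i/\log p$, so the variance obeys the stated bound.

By Chebyshev's inequality, each group errs by more than twice the standard deviation bound with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $p^{-3}$. Now sum over the $p^2$ entries. □

Take $\varepsilon_0\le1$. In case (i), all products have at most $r$ factors, so Lemma 1 estimates each with error $o(\varepsilon)$. In case (ii), take $\eta_0=1/(2\max(1,\deg D))$. Then $V=E$ is estimated with error $o(\varepsilon)$, and the required powers of $\Sigma_1$ with error $o(1)$. In both cases, with probability tending to one uniformly over the class,

$$|\widehat V-V|_\infty\le\lambda/4,\qquad |\widehat{\mathcal D}[X]-\mathcal D[X]|_\infty\le\lambda/4\quad\text{whenever }|X|_1\le sR\varepsilon. \tag{B.1}$$

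By (2), and because $\|\Delta\|_F\le\sqrt sR\varepsilon$,

$$\|N(\Sigma_2,\Sigma_1)[E]-D(\Sigma_2,\Sigma_1)[\Delta]\|_F\le\sup|NK-D|\cdot\|\Delta\|_F\le\lambda/4 .$$

Also by (2), $\|E\|_F\le C\|\Delta\|_F$, and hence $\|\Sigma_2^i-\Sigma_1^i\|\le C\|\Delta\|_F$ for bounded $i$. Replacing $\Sigma_2$ by $\Sigma_1$ in the arguments of $N$ and $D$ therefore adds an error of at most $CsR^2\varepsilon^2$. This is below $\lambda/4$ if $\varepsilon_0$ is small. Thus $|V-\mathcal D[\Delta]|_\infty\le\lambda/2$, and (B.1) shows that $\Delta$ is feasible in Step 3.

Put $H=\widehat\Delta-\Delta$. Since $|\widehat\Delta|_1\le|\Delta|_1$, the $\ell_1$ norm of $H$ off the support of $\Delta$ is at most its $\ell_1$ norm on that support. Hence $|H|_1\le2\sqrt s\|H\|_F$. Feasibility of both matrices and (B.1) give $|\mathcal D[H]|_\infty\le3\lambda$. Therefore

$$c\|H\|_F^2\le\langle H,\mathcal D[H]\rangle\le6\sqrt s\,\lambda\|H\|_F .$$

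So $\|H\|_F\le0.3\varepsilon$, and Step 4 returns the support of $\Delta$. □

### Appendix C: Two faults with matching moments

Matrices in this appendix are indexed from $0$, and $e_0$ is the first coordinate vector.

**Lemma 2.** *Let $J\ge0$ be an integer, and suppose that one of the following holds:*

*(a) $f$ is rational and $J\le r-2$;*

*(b) $f$ is transcendental or is $x^{\pm1/2}$ up to sign;*

*(c) $f$ is not rational and $J=0$.*

*For every integer $m\ge J$ there are an integer $h>m+1$, numbers $\theta,t_0\in(0,1)$ and $a'>a$ with the following property. For each $0<t\le t_0$ there are symmetric $h\times h$ matrices $C_1,C_2,C_1',C_2'$, with spectra in $[a',b]$, such that:*

1. *$f(C_2)-f(C_1)=t\,e_0e_0^T$ and $f(C_2')-f(C_1')=(1+\theta)t\,e_0e_0^T$;*
2. *$C_1$ and $C_1'$ are tridiagonal and agree in all entries with indices at most $m$;*
3. *$(C_2)_{ij}=(C_2')_{ij}$ whenever $i+j\le J$.*

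*Proof.* If $f$ is rational or transcendental, let $\mathcal J$ be the set of pairs $0\le i\le j$ with $i+j\le J$. In the remaining cases let $\mathcal J=\{(0,j):0\le j\le J\}$.

*Step 1.* For a measure $\mu$, put

$$\psi_{ij}(x)=\int(x^iy^j+x^jy^i)K(x,y)\,d\mu(y).$$

We claim that there is a finitely supported probability measure $\mu$ on $(a,b)$ such that the functions $\psi_{ij}$, $(i,j)\in\mathcal J$, are linearly independent modulo polynomials.

Take $\mu$ uniform on distinct points $y_1,\dots,y_L$. A dependence would give a nonzero symmetric polynomial $q(x,y)$ of total degree at most $J$ such that

$$\sum_{l=1}^L q(x,y_l)\,\frac{x-y_l}{f(x)-f(y_l)}\quad\text{is a polynomial in }x. \tag{C.1}$$

Suppose first that $f$ is transcendental, and take $L>J$. Clearing denominators turns (C.1) into a polynomial relation between $x$ and $f(x)$. It must remain true when $f(x)$ is replaced by an independent variable. Setting that variable equal to $f(y_l)$ gives $q(\cdot,y_l)\equiv0$ for each $l$. Hence $q=0$, a contradiction.

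Suppose next that $f$ is rational, and let $k=\max(\deg P,\deg Q)$, which is at least $2$. Choose the $y_l$ so that $f(y_l)$ is neither a critical value of $f$ in the complex plane nor $f(\infty)$. Then $N(\cdot,y_l)$ has degree $k-1$ and simple roots. These roots are the complex solutions $x\ne y_l$ of $f(x)=f(y_l)$. At such a root, the fraction in the $l$th term of (C.1) has a pole and all other terms are regular. So $q(\cdot,y_l)$ vanishes there, and $N(\cdot,y_l)$ divides $q(\cdot,y_l)$.

Let $\ell(y)$ be the leading coefficient of $N$ as a polynomial in $x$. Polynomial division gives $\ell^{J+1}q=Nq_1+q_2$. Here $q_2$ has degree below $k-1$ in $x$, and its degree in $y$ is bounded in terms of $J$ and $f$. We have shown that $q_2(\cdot,y_l)\equiv0$ for every $l$. For large $L$ it follows that $q_2=0$.

The polynomial $N$ has no nonconstant factor depending on $y$ alone. Indeed, $N(\cdot,y_0)\equiv0$ would make $P$ and $Q$ proportional or give them the common root $y_0$. Hence $N$ divides $q$. This is impossible, because $\deg q\le r-2<\deg N$.

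In the remaining cases, take $L=1$. The polynomials $x^j+y_1^j$, $0\le j\le J$, are linearly independent. A dependence would therefore make a nonzero polynomial multiple of $K(\cdot,y_1)$ a polynomial. Then $f$ would be rational, a contradiction. The claim is proved.

*Step 2.* Take distinct points $x_\alpha\in(a,b)$ and weights $w_\alpha>0$, $0\le\alpha<h$. Put $\Lambda=\operatorname{diag}(x_\alpha)$ and $e=(\sqrt{w_\alpha})_\alpha$, and define

$$\Lambda_t=g\{f(\Lambda)+tee^T\},\qquad \mu_k(w)=e^T\Lambda^ke,\qquad \Phi_{ij}(w,t)=t^{-1}e^T\Lambda^i(\Lambda_t-\Lambda)\Lambda^je .$$

Since $g$ is analytic, $\Phi_{ij}$ extends analytically to $t=0$. By (2),

$$\Phi_{ij}(w,0)=\sum_{\alpha,\beta}w_\alpha w_\beta\,x_\alpha^ix_\beta^jK(x_\alpha,x_\beta).$$

Its derivative in $w_\alpha$ is $\psi_{ij}(x_\alpha)$, computed for the measure with weights $w$. The derivative of $\mu_k$ in $w_\alpha$ is $x_\alpha^k$.

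Start with the measure of Step 1. Add finitely many points, so that the functions $x^k$, $0\le k\le2m+1$, and $\psi_{ij}$, $(i,j)\in\mathcal J$, are linearly independent on the enlarged set. In particular $h\ge2m+2$. Give the new points small positive weights and renormalize. By continuity we obtain a probability vector $w^*$ at which the map

$$w\mapsto\big((\mu_k(w))_{k\le2m+1},\ (\Phi_{ij}(w,0))_{(i,j)\in\mathcal J}\big)$$

has a surjective derivative.

By the implicit function theorem, for all small $t$ and $\theta$ there is a positive vector $w'$ near $w^*$ with

$$\mu_k(w')=\mu_k(w^*),\qquad (1+\theta)\,\Phi_{ij}(w',(1+\theta)t)=\Phi_{ij}(w^*,t)$$

for these $k$ and $(i,j)$. Fix a small $\theta>0$. Call $(w^*,t)$ and $(w',(1+\theta)t)$ the two configurations. Both have $\|e\|=1$. They have the same moments up to order $2m+1$, and the same values of $e^T\Lambda^i\Lambda_t\Lambda^je$ for $(i,j)\in\mathcal J$.

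*Step 3.* These values agree for all $i+j\le J$. This needs proof only for the two square roots, since otherwise it follows by symmetry.

For $x^{1/2}$, the matrix $\Lambda_t-\Lambda$ has zero compression to $e^\perp$. Writing $v=(\Lambda_t-\Lambda)e$, we get

$$\Lambda_t-\Lambda=ev^T+ve^T-(e^Tv)\,ee^T .$$

For $x^{-1/2}$, the matrices $\Lambda_t^{-1}$ and $\Lambda^{-1}$ have the same compression to $e^\perp$. The Schur complement formula then gives

$$\Lambda_t=\Lambda-\frac{\Lambda ee^T\Lambda}{e^T\Lambda e}+\frac{\Lambda_tee^T\Lambda_t}{e^T\Lambda_te}.$$

In both cases $e^T\Lambda^i\Lambda_t\Lambda^je$ is a function of quantities already matched.

*Step 4.* In each configuration, use the orthonormal basis $\pi_i(\Lambda)e$, $0\le i<h$, where the $\pi_i$ are the orthonormal polynomials of its measure. In this basis $e$ becomes $e_0$ and $\Lambda$ becomes tridiagonal. Let $C_1,C_2$ represent $\Lambda,\Lambda_t$ for the first configuration, and let $C_1',C_2'$ do so for the second.

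The polynomials $\pi_0,\dots,\pi_m$, and the entries of $C_1$ with indices at most $m$, depend only on the moments up to order $2m+1$. Also $(C_2)_{ij}=e^T\pi_i(\Lambda)\Lambda_t\pi_j(\Lambda)e$. This proves properties 1–3. For small $t_0$, all spectra lie in a fixed compact subinterval of $(a,b)$. □

### Appendix D: Proof of Theorem 2

Take $J=r-2$ in case (i), $J=\lceil1/\eta\rceil$ in case (ii), and $J=0$ in case (iii). Put $T=\lceil1/\eta\rceil$ and apply Lemma 2 with $m=2T(J+1)$. Set

$$t=2\varepsilon/\theta,\qquad \varepsilon_1=\theta t_0/2,\qquad R=(2+\theta)/\theta .$$

Write $\rho=n_1/p$ and $\nu=n_2t^2$. The hypotheses give

$$\rho\to0,\qquad n_1\rho^T\le1,\qquad \nu^2/p\to0,\qquad \nu\rho^{J+1}\to0. \tag{D.1}$$

Steps 1–5 show that the two faults of Lemma 2 are indistinguishable after a random embedding. Step 6 converts their different sizes into different supports.

**Step 1. A random embedding.** Use one distinguished coordinate, with unit vector $u_0$, and $h-1$ disjoint blocks of $\lfloor p/(4Mh)\rfloor$ coordinates each. For $j\ge1$, let $u_j$ be uniform on the unit sphere of block $j$, independently over $j$. With $U=(u_0,\dots,u_{h-1})$, put

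$$\Sigma_i=aI+U(C_i-aI)U^T,\qquad i=1,2.$$

The spectra lie in $\mathcal I$, and $f(\Sigma_2)-f(\Sigma_1)=t\,u_0u_0^T$. Let $\mathbb P$ be the law of the two samples, averaged over $U$. Define $\mathbb P'$ in the same way from the primed matrices, for which the fault is $(1+\theta)t\,u_0u_0^T$. We will show that

$$\|\mathbb P-\mathbb P'\|_{TV}\to0. \tag{D.2}$$

**Step 2. A more informative experiment.** Take Cholesky factorizations

$$C_1-aI=BB^T,\qquad C_2-aI=(B+A)(B+A)^T .$$

Then $B$ is lower bidiagonal and $A$ is lower triangular. By (2), $\|C_2-C_1\|\le Ct$. The Cholesky map is Lipschitz on matrices with spectra in $[a'-a,b-a]$, so $\|A\|\le Ct$. Define $B'$ and $A'$ likewise.

The $(j,k)$ entry of a Cholesky factor depends only on the matrix entries $(i,l)$ with $i\le j$ and $l\le k$. Lemma 2 therefore gives

$$B_{jk}=B'_{jk}\quad(j\le m),\qquad A_{jk}=A'_{jk}\quad(j+k\le J). \tag{D.3}$$

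Let $w_k^i\sim N(0,I_{n_i})$, $0\le k<h$, $i=1,2$, be independent. For $j\ge1$, define the *channels*

$$Y^i_{jk}=B_{jk}\,w_k^iu_j^T+\sigma G\quad(k=j-1,j),\qquad Z_{jk}=A_{jk}\,w_k^2u_j^T+\sigma G\quad(0\le k\le j).$$

Here $\sigma^2=a/(h+2)$, and each $G$ is a separate standard Gaussian matrix.

Block $j$ of the first data matrix is obtained by summing the $Y^1_{jk}$ and adding independent noise. Block $j$ of the second is obtained in the same way from the $Y^2_{jk}$ and $Z_{jk}$. The distinguished columns are $B_{00}w_0^1$ and $(B_{00}+A_{00})w_0^2$ plus noise. By (D.3), this recipe is the same under both hypotheses. So it suffices to prove (D.2) for an observer who sees $w_0^1$, $w_0^2$ and all channels.

Form a bipartite graph whose vertices are the vectors $w_k^i$ and $u_j$, $j\ge1$. Its edges are all the $Y$ channels and those $Z_{jk}$ with $j+k\le J$. Call the other $Z$ channels *remote*. We write $c$ for the coefficient of a channel.

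**Step 3. Exploring the graph.** We reveal information in rounds. Each vertex $v$ has a subspace $\mathcal S_v$ of its ambient space. Write $\bar v$ for the projection of $v$ on $\mathcal S_v$, and put $v^\perp=v-\bar v$.

In round $0$, reveal the lengths of all vertices and the two roots $w_0^1,w_0^2$. The subspace of a root is its span, and all other subspaces are zero. Odd rounds will enlarge the subspaces of the $u$'s, and even rounds those of the $w$'s. Call the side treated in the latest round *active*, so that the $w$'s are active after round $0$. For an active $v$, let $\mathcal S_v^+$ be the orthogonal increment of $\mathcal S_v$ in that round, and let $v^+$ be the projection of $v$ on it.

A round consists of three operations:

1. For each edge joining an active $v$ to a vertex $v'$, reveal the channel applied to each vector of an orthonormal basis of $\mathcal S_v^+$.
2. Add the resulting vectors to $\mathcal S_{v'}$.
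3. Reveal the projection of $v'$ on the enlarged subspace.

We stop after round $2T$. All subspaces have bounded dimension.

After each round, conditionally on the transcript of everything revealed, the following two properties hold.

- The remainders $v^\perp$ are independent. Each is uniform on a sphere of known radius in $\mathcal S_v^\perp$.
- For an edge with active endpoint $v$ and other endpoint $v'$, the unrevealed part of the channel is
$$c\,(v^++v^\perp)\otimes v'^\perp+\sigma G. \tag{D.4}$$
Here $G$ is standard Gaussian on $(\mathcal S_v^+\oplus\mathcal S_v^\perp)\otimes\mathcal S_{v'}^\perp$. These noises and those of the remote channels are independent of one another and of the remainders.

Both properties hold after round $0$. Suppose they hold now. By (D.4), the new information about $v'$ in the next round consists of vectors

$$y_l=\omega_l\,v'^\perp+\sigma g_l\in\mathcal S_{v'}^\perp . \tag{D.5}$$

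The $g_l$ are independent standard Gaussian vectors, and the coefficients $\omega_l$ are known. They satisfy $\omega^2:=\sum_l\omega_l^2=\sum c^2\|v^+\|^2$, where the last sum runs over the edges at $v'$.

Different vertices $v'$ involve independent remainders and independent noises. The joint law of $v'^\perp$ and the $y_l$ is invariant under orthogonal maps of $\mathcal S_{v'}^\perp$. So, given the $y_l$ and the projection of $v'^\perp$ on their span, the new remainder is again uniform on a sphere. The noise on $\mathcal S_v^\perp\otimes\mathcal S_{v'}^\perp$ has not been used, and the channel there has the form (D.4) with the two sides exchanged. This completes the induction.

An edge joins $w_k^i$ to $u_j$ only if $0\le j-k\le J+1$. Hence $2T$ rounds touch only edges with indices at most $m$. By (D.3), **the transcript has the same law under both hypotheses**.

**Step 4. Sizes of the revealed projections.** Let $D$ be the dimension of $\mathcal S_{v'}^\perp$ in (D.5). It is of order $p$ for a vertex $u_j$, and it is $n_i-O(1)$ for a vertex $w_k^i$. We claim that

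$$\|v'^+\|=O_P\Big(\frac{\omega\|v'\|^2+\|v'\|}{\sqrt D}\Big). \tag{D.6}$$

By an orthogonal recombination of the $y_l$, we may assume that $\omega_1=\omega$ and $\omega_l=0$ for $l\ge2$. The span of the $y_l$, $l\ge2$, is then an independent random subspace of bounded dimension. The projection of $v'^\perp$ on it has norm $O_P(\|v'\|/\sqrt D)$.

Let $y$ be the component of $y_1$ orthogonal to that subspace. The component of $y_1$ orthogonal to both that subspace and $v'^\perp$ is pure noise, so $\|y\|\ge\sigma\sqrt D/2$ with probability tending to one. Also $|\langle v'^\perp,y\rangle|\le\omega\|v'\|^2+O_P(\|v'\|)$. This proves (D.6).

Since $\|u_j\|=1$ and $\|w_k^i\|^2=O_P(n_i)$, we obtain

$$\|u_j^+\|=O_P\{(\omega+1)/\sqrt p\},\qquad \|(w_k^i)^+\|=O_P(\sqrt{n_i}\,\omega+1). \tag{D.7}$$

We draw two consequences. First, two rounds multiply the largest $\|w^+\|$ by $O_P(\sqrt\rho)$ and add $O_P(1)$. After the last round, (D.1) therefore gives

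$$\max_w\|w^+\|=O_P(\sqrt{n_1}\,\rho^{T/2}+1)=O_P(1). \tag{D.8}$$

Second, put $\kappa=\{(\nu+1)/p\}^{1/2}$. After every round,

$$\|\bar u_j\|=O_P(\rho^{j/2}+\kappa),\qquad \|\bar w_k^i\|=O_P\{\sqrt{n_i}(\rho^{k/2}+\kappa)+1\}. \tag{D.9}$$

This holds after round $0$, and we argue by induction. The $Y$ edges at $u_j$ lead to vertices of index $j-1$ or $j$. Its $Z$ edges have $|c|\le Ct$ and lead to vectors of length $O_P(\sqrt{n_2})$. So at $u_j$,

$$\omega=O_P\{\sqrt{n_1}(\rho^{(j-1)/2}+\kappa)+1+\sqrt\nu\}.$$

Every neighbor of $w_k^i$ has index at least $k$, so there $\omega=O_P(\rho^{k/2}+\kappa)$. Substituting these bounds in (D.7) proves (D.9).

**Step 5. The unrevealed data are close to pure noise.** Condition on the final transcript. What remains is the part (D.4) of each edge, together with all remote channels. It is a Gaussian vector with a random mean $\Xi$, which is a function of the remainders. Its chi-squared divergence from pure noise satisfies

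$$1+\chi^2=\mathbb E\exp\{\langle\Xi,\widetilde\Xi\rangle/\sigma^2\},$$

where $\widetilde\Xi$ is built from a conditionally independent copy of the remainders.

Put $\xi_w=\langle w^\perp,\widetilde w^\perp\rangle$ and $\zeta_u=\langle u^\perp,\widetilde u^\perp\rangle$. These variables are conditionally independent, and

$$\langle\Xi,\widetilde\Xi\rangle=\sum_{\text{edges}}c^2(\|w^+\|^2+\xi_w)\zeta_u+\sum_{\text{remote}}c^2(\|\bar w\|^2+\xi_w)(\|\bar u\|^2+\zeta_u).$$

The inner product of two independent uniform unit vectors in dimension $D$ has moment generating function at most $e^{x^2/(2D)}$. Hence $\zeta_u$ is sub-Gaussian with variance proxy $C/p$. Likewise $\xi_w$ is sub-Gaussian with a variance proxy $\tau_w=O_P(n_i)$ when $w$ belongs to sample $i$. Integrating out the $\zeta_u$ gives

$$1+\chi^2\le e^{\beta}\prod_w\mathbb E\exp\Big\{\gamma_w\xi_w+\frac Cp(\alpha_w^2+\xi_w^2)\Big\},$$

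where

$$\alpha_w=\|w^+\|^2+\sum_{\text{remote at }w}c^2\|\bar w\|^2,\qquad \gamma_w=\sum_{\text{remote at }w}\frac{c^2\|\bar u\|^2}{\sigma^2},\qquad \beta=\sum_{\text{remote}}\frac{c^2\|\bar w\|^2\|\bar u\|^2}{\sigma^2}.$$

By Cauchy–Schwarz, whenever $4C\tau_w<p$ for every $w$,

$$1+\chi^2\le e^\beta\prod_w\exp\Big(\frac{C\alpha_w^2}p+\gamma_w^2\tau_w\Big)\Big(1-\frac{4C\tau_w}p\Big)^{-1/4}. \tag{D.10}$$

A remote channel joins $w_k^2$ to $u_j$ with $|c|\le Ct$, $j\ge1$ and $2j\ge j+k\ge J+1$. By (D.8) and (D.9),

$$\begin{aligned}
\alpha_w^2/p&=O_P\{(1+\nu)^2/p\}, &\qquad \tau_w/p&=O_P(\rho),\\
\gamma_w^2\tau_w&=O_P(\nu\rho^{J+1}+\nu\kappa^4), &\qquad \beta&=O_P(\nu\rho^{J+1}+\nu\kappa^2+\rho+\kappa^2).
\end{aligned}$$

All four tend to zero by (D.1). So (D.10) shows that $\chi^2\to0$ in probability. The conditional total variation distance is at most $\min(1,\sqrt{\chi^2})$, and its expectation tends to zero.

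Thus, under either hypothesis, the enlarged experiment is within $o(1)$ of the following one: draw the transcript, then fill all unrevealed parts with pure noise. By Step 3, this law is the same under both hypotheses. This proves (D.2).

**Step 6. From fault sizes to fault locations.** Place two independent copies of the embedding on disjoint sets of coordinates. Use the unprimed matrices for the first copy. For the second, toss a fair coin to choose between the unprimed and primed matrices. Then rotate the two distinguished coordinates through $45$ degrees.

This rotation preserves spectra and total variation distances, and it commutes with applying $f$. On those two coordinates the fault becomes

$$t\begin{pmatrix}1&0\\0&1\end{pmatrix}\qquad\text{or}\qquad t\begin{pmatrix}1+\theta/2&\theta/2\\\theta/2&1+\theta/2\end{pmatrix},$$

and it vanishes elsewhere. The two supports differ, and all nonzero entries lie in $[\varepsilon,R\varepsilon]$.

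Repeat this construction independently $M$ times on disjoint coordinates. Let the unused coordinates be independent with variance $a$ in both samples. Every resulting pair lies in $\mathcal P(4M,R,\varepsilon)$. The $2^M$ outcomes of the coins give distinct supports, while by (D.2) their data distributions are within $o(1)$ of one another. The average probability of a correct diagnosis is therefore at most $2^{-M}+o(1)$ for every procedure. □
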